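\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Throughput-Optimal Broadcast on Directed Graphs\\ with Cycles by Local Tag Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the broadcast of a packet stream in an $n$-node network whose topology may contain directed cycles and may change over time. On a directed acyclic graph, local packet deficits suffice to achieve the broadcast capacity. On general wireless networks, existing optimal policies rely on spanning trees, global state, or network coding. We give a forwarding rule that uses none of these and has no parameters. Each node tags every missing packet with the name of one node that holds it, evens out the tags using those of its in-neighbors, and pulls packets at random. When the number of arrivals grows at most linearly, the rule almost surely keeps up with the source on every sequence of link activations on which any policy can. If every cut has spare capacity $\epsilon$ and burstiness $\sigma$, the expected backlog is $O((n^3+n^2/\epsilon)\sigma)$ up to a logarithmic factor. Combined with a known max-weight link activation whose weights are local, the rule achieves the broadcast capacity under general interference and i.i.d.\ channel states. For bounded arrivals, a variant tuned to the gap to capacity has polynomial expected backlog.
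\end{abstract}

\section{Introduction}
A broadcast policy delivers the packets of one source to every node of a network. By Edmonds' theorem~\cite{edmonds}, the minimum cut can be achieved by routing over spanning trees. Trees are global objects, however, and a wireless topology may change faster than they can be rebuilt. For unicast traffic, the backpressure policy~\cite{te} replaces routes by comparisons between neighboring queues. It is natural to ask for a similar policy for broadcast.

Sinha, Paschos, Li and Modiano~\cite{dag} found one for directed acyclic graphs (DAGs). Their policy delivers packets in order and acts on packet deficits between neighbors. They also showed that in-order delivery can lose throughput on a graph with a cycle, and they left cyclic networks as future work. The difficulty is that a set of nodes behind a bottleneck should import each packet only once. The links entering the set may end at nodes that are far apart, and no node knows which sets are bottlenecks.

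In this paper, we show that one node name per missing packet is enough to overcome this difficulty. A node \emph{tags} each packet that it lacks with the name of some holder, and it counts the packets under each name. It adopts a tag from an in-neighbor whenever this makes its counters more even. Over an activated link, it pulls a random packet tagged with the name of the sender. When a set of nodes is close to being the worst bottleneck, a gap opens in the counters between the names inside the set and those outside. Tags cross this gap only inward. The members of the set then pool their knowledge without loss, although none of them computes the set.

Our contributions are as follows.
\begin{itemize}
\item We give a local, tree-free, uncoded forwarding rule for arbitrary, even adversarial, link activations. If arrivals grow at most linearly, its backlog is almost surely sublinear whenever the cut-set bound permits this (Theorem~\ref{th:rate}).
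\item When the cuts have spare capacity, we bound the expected backlog, uniformly in time, by a polynomial in the network size, the burstiness and the inverse of the spare capacity (Theorem~\ref{th:backlog}).
\item We obtain a throughput-optimal policy for every directed wireless network with i.i.d.\ channel states and i.i.d.\ arrivals of finite variance. For bounded arrivals, a variant that knows a lower bound on the gap to capacity has polynomial expected backlog (Theorem~\ref{th:wireless}). Forwarding decisions and link weights are local. As in~\cite{dag}, selecting a maximum-weight activation remains a network-wide operation.
\end{itemize}

In earlier work, the policy of~\cite{dag} was extended to time-varying DAGs in~\cite{dyn}. For general graphs, the optimal policy of~\cite{multi} uses counters indexed by subsets of nodes and must know all holders of a packet; its multi-class simplification is a heuristic. The policy of~\cite{umw} computes a minimum-weight spanning tree from global virtual queues. The closest forwarding rule is that of Massouli\'e et al.~\cite{ru}, which sends a uniformly random useful packet. It is stable up to capacity on edge-capacitated networks, but we know of no polynomial backlog bound for it on general graphs. Its wireless extension~\cite{tt} needs an activation oracle; see~\cite{multi}. Similar random rules were studied for a finite batch on always-connected dynamic graphs in~\cite{dutta,aug}. Ho and Viswanathan~\cite{hv} achieve capacity with local weights by using network coding.

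We borrow several ideas. Random pulls and the analysis of a worst cut appear in~\cite{ru}. Local balancing of counters goes back to~\cite{te,al}, and our invariant, which is quadratic in the size of a set, is modeled on the load-balancing analysis of~\cite{akk}. The link weights are those of~\cite{hv}, and the threshold variant uses standard flow control~\cite{neely}. What is new is the tag rule and its analysis.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:cap} gives the cut-set bounds. Section~\ref{sec:alg} presents the algorithm and the main results. Proofs are in the Appendix.

\section{The Wireless Network Model}\label{sec:model}
The network is a directed graph $(V,E)$ with $n\ge2$ nodes and a source $r$. Links entering $r$ are of no use and are deleted. Slot $t=0,1,\dots$ runs from time $t$ to time $t+1$. In this slot, link $(i,j)$ can carry an integer number $\mu_{ij}(t)\ge0$ of packets that $i$ holds at time $t$. The link is \emph{activated} if $\mu_{ij}(t)>0$. At the end of the slot, $A(t)$ packets arrive at $r$ and are numbered consecutively. The network starts empty, and nodes keep the packets they receive. As in~\cite{dag,ru}, control messages between neighbors are not charged against link capacity.

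Let $R_j(t)$ be the number of packets held by $j$ at time $t$, and let $A(s,t)=R_r(t)-R_r(s)$. The \emph{backlog} is
\[
Y(t)=\max_{j\in V}\big(R_r(t)-R_j(t)\big).
\]

Our results on forwarding hold for \emph{arbitrary inputs}. This means that $\mu(t)$ and $A(t)$ may depend on the whole past, though not on future random choices of the policy.

In the \emph{wireless model}, a channel state $\omega(t)$ from a finite set is observed in each slot. The controller then chooses $\mu(t)$ from a finite set $\mathcal S(\omega(t))$, which may encode any interference constraint. The pairs $(A(t),\omega(t))$ are i.i.d.\ and independent of the past, with $\E A(t)=\lambda$ and $\E A(t)^2<\infty$. We let $c\ge1$ bound both the total service entering a node and the total service leaving a node in one slot. A single channel state gives the model of~\cite{dag}.

\section{Wireless Broadcast Capacity}\label{sec:cap}
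\begin{definition}
A policy \emph{supports rate $\lambda$} if $R_j(t)/t\to\lambda$ for all $j\in V$ with probability $1$.
\end{definition}

\subsection{Cut-set bounds on throughput and backlog}
In the wireless model, let $\Gamma=\sum_\omega\Prob(\omega)\operatorname{conv}\mathcal S(\omega)$ and
\[
\lambda^*=\max_{\gamma\in\Gamma}\ \min_{\emptyset\ne C\subseteq V\setminus\{r\}}\ \sum_{i\notin C,\,j\in C}\gamma_{ij}.
\]
Note that $\lambda^*\le c$. For arbitrary inputs we use cuts that move in time. For $s\le t$, define
\begin{equation}\label{eq:phi}
\Phi(s,t)=\min\ \sum_{\tau=s}^{t-1}\ \sum_{i\notin C(\tau),\ j\in C(\tau+1)}\mu_{ij}(\tau),
\end{equation}
where the minimum is over all sequences $V\setminus\{r\}\supseteq C(s)\supseteq\dots\supseteq C(t)\ne\emptyset$. In particular, $\Phi(t,t)=0$. These are the cuts of the time-expanded network, which also limit network coding~\cite{acly}. The \emph{cut backlog} is
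\[
D(t)=\max_{0\le s<t}\big(A(s,t)-\Phi(s+1,t)\big),\qquad D(0)=0.
\]
The following bounds are standard; part (1) is the time-varying form of~\cite[Theorem 1]{dag}.

\begin{lemma}\label{lem:cut}
(1) In the wireless model, no policy supports a rate above $\lambda^*$.
(2) For arbitrary inputs, every policy has $Y(t)\ge D(t)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:cut}.\end{IEEEproof}

\subsection{Reduction to fixed cuts}
Conditions on $\Phi$ can be checked on ordinary cuts, at the cost of a factor $n-1$.

\begin{lemma}\label{lem:fixed}
Let $\epsilon\in[0,1]$ and $\sigma\ge0$. Suppose that, for all $s<t$ and all nonempty $C\subseteq V\setminus\{r\}$,
\begin{equation}\label{eq:burst}
A(s,t)+\epsilon(t-s)\le(1-\epsilon)\sum_{\tau=s+1}^{t-1}\ \sum_{i\notin C,\,j\in C}\mu_{ij}(\tau)+\sigma .
\end{equation}
Then $A(s,t)+\epsilon(t-s)\le(1-\epsilon)\Phi(s+1,t)+(n-1)\sigma$ for all $s<t$.
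\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:cut}.\end{IEEEproof}

When \eqref{eq:burst} holds, we say that the cuts have \emph{spare capacity $\epsilon$ and burstiness $\sigma$}.

\section{Broadcast Algorithm for General Graphs}\label{sec:alg}
\subsection{System state by means of tagged deficits}
Each node $j$ keeps a \emph{table} that gives a tag $\ell_j(p)\in V$ to every packet $p$ it has heard of. The node $\ell_j(p)$ always holds $p$, and $\ell_j(p)=j$ exactly when $j$ holds $p$. The source tags each arrival with $r$. For $k\ne j$, the \emph{tagged deficit} is
\[
Q_{kj}=|\{p:\ell_j(p)=k\}|.
\]
Like the deficit of~\cite{dag}, it counts packets that $k$ has and $j$ lacks. Here, however, each packet is counted under one name only, and $k$ need not be a neighbor of $j$.

\medskip\noindent\textbf{Tag-Balancing Rule.}
In slot $t$, each node $j\ne r$ handles its activated incoming links one after another. For link $(i,j)$, it receives the table that $i$ had at time $t$ and performs three steps.

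\textbf{Step 1:} For every packet $p$ that has a tag at $i$ but none at $j$, set $\ell_j(p)=\ell_i(p)$.

\textbf{Step 2:} While some packet $p$ missing at $j$ has tags $k=\ell_j(p)$ and $l=\ell_i(p)$ with $Q_{kj}\ge Q_{lj}+2$, set $\ell_j(p)=l$.

\textbf{Step 3:} Make $\mu_{ij}(t)$ successive \emph{attempts}. The \emph{candidates} of an attempt are the packets with $\ell_j(p)=i$, together with the oldest packet that $i$ held at time $t$ and $j$ still lacks. If there is a candidate, pull one uniformly at random and change its tag to $j$.
\medskip

Tags are copied only from tables taken at the start of a slot. Hence they remain truthful, and $i$ can send every candidate. Each iteration of Step 2 lowers $\sum_kQ_{kj}^2$, so that step ends after at most $Y(t)^2$ iterations. The packets a node has heard of form an initial segment of the stream. A table therefore consists of one index and at most $Y(t)$ pairs (missing packet, tag). The sender's table is not changed by the exchange.

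\subsection{The dynamics of the tagged deficits}
The following quantities are used only in the analysis. Fix $\epsilon\in(0,1]$ and $\Delta\ge2$. For $0\le q\le n-1$, put
\[
\beta_q=\frac{4\Delta}{\epsilon}+5\Delta(n-q),\qquad
b(q)=\sum_{u=1}^q\beta_u,\qquad
\kappa=3n^2+\frac{4n}{\epsilon}.
\]
Then $b(n-1)+\Delta\le\kappa\Delta$. For a set $U\subseteq V$ containing $j$, let
\[
K_j(U)=\{p:\ell_j(p)\in U\},\qquad f_j(U)=|K_j(U)|+b(n-|U|).
\]
Thus $K_j(U)$ consists of the packets that $j$ locates inside $U$, and $|K_j(U)|=R_j+\sum_{k\in U\setminus\{j\}}Q_{kj}$. We write $K_j(U,t)$ and $f_j(U,t)$ for the values at time $t$.

A node that overwrites a tag forgets a holder. The next lemma shows that nothing is forgotten about a set that nearly minimizes $f_j$.

\begin{lemma}\label{lem:gap}
Let $j\ne r$, and let $x$ be a real number with $f_j(U',t)\ge x$ for all $U'\ni j$. Suppose that $U\ni j$ satisfies $f_j(U,t+1)\le x+2\Delta$. Then:
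\begin{enumerate}
\item[(1)] no packet leaves $K_j(U)$ during slot $t$;
\item[(2)] $Q_{ij}\ge4\Delta/\epsilon$ for every $i\notin U$ throughout slot $t$;
\item[(3)] $K_i(U,t)\subseteq K_j(U,t+1)$ for every $i\in U$ with $\mu_{ij}(t)>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:gap}.\end{IEEEproof}

Following such a set backward in time gives our main estimate. In it, $m(t)$ is an allowance for backlog that we are free to choose.

\begin{lemma}\label{lem:main}
Run the tag-balancing rule on arbitrary inputs. Fix $\epsilon\in(0,1]$, $z\ge2$ and times $t_0<t_1=t_0+h$. With probability at least $1-(h+3)^{n+1}e^{-z}$, the following holds simultaneously for all numbers $D_0\ge0$ and all functions $m\ge0$ with $m(t_0)\ge Y(t_0)$. If
\begin{equation}\label{eq:hyp}
A(s,t)+m(s)-m(t)\le(1-\epsilon)\Phi(s+1,t)+D_0\qquad(t_0\le s<t\le t_1),
\end{equation}
then $Y(t)\le m(t)+\kappa(D_0+z)$ for all $t_0\le t\le t_1$.
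\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

\subsection{Optimality of the forwarding rule}
\begin{theorem}\label{th:rate}
Run the tag-balancing rule on arbitrary inputs. For every $\epsilon\in(0,1]$, $z\ge2$ and $t\ge1$, with probability at least $1-(t+3)^{n+1}e^{-z}$,
\begin{equation}\label{eq:regret}
Y(t)\le\epsilon R_r(t)+\Big(3n^2+\frac{4n}{\epsilon}\Big)\Big(\max_{s\le t}D(s)+z\Big).
\end{equation}
Moreover, the following implications hold with probability $1$.
\begin{enumerate}
\item[(1)] If $R_r(t)=O(t)$ and $D(t)=o(t)$, then $Y(t)=o(t)$.
\item[(2)] If all $R_j(t)/t$ converge to a common finite positive limit, then every packet eventually reaches every node.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:rate}.\end{IEEEproof}

By Lemma~\ref{lem:cut}, the condition $D(t)=o(t)$ is necessary for $Y(t)=o(t)$, even for a centralized policy that knows the future.

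As an example, let one packet arrive per slot, and let an adversary activate a new unit-capacity spanning tree rooted at $r$ in each slot. Lemma~\ref{lem:fixed} gives $D(t)\le n-1$, so tag balancing supports rate $1$. An in-order policy can be held to rate $1/(n-1)$: the adversary connects $r$ only to a receiver with the fewest packets, and connects that receiver to all the others.

With spare capacity, the backlog is bounded uniformly in time.

\begin{theorem}\label{th:backlog}
Let $\epsilon\in(0,1]$ and $\bar D\ge n$. Suppose that, for all $s<t$ and $x\ge0$, the inputs satisfy
\begin{equation}\label{eq:tail}
\Prob\Big(A(s,t)+\epsilon(t-s)-(1-\epsilon)\Phi(s+1,t)>\bar D(1+x)\Big)\le e^{-x}.
\end{equation}
Then the tag-balancing rule has
\[
\sup_t\E Y(t)=O\big(\kappa\bar D\log(\kappa\bar D)\big),\qquad \kappa=3n^2+4n/\epsilon,
\]
with an absolute implied constant. Also, $Y(t)=O(\log t)$ with probability $1$.
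\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:backlog}.\end{IEEEproof}

If the cuts have spare capacity $\epsilon>0$ and burstiness $\sigma\ge1$, Lemma~\ref{lem:fixed} allows $\bar D=n\sigma$. The expected backlog is then $O\big((n^3+n^2/\epsilon)\,\sigma\log(n\sigma/\epsilon)\big)$. The rule itself does not know $n$, $\epsilon$ or $\sigma$.

\subsection{The optimal broadcast policy}
It remains to activate links in the wireless model. We use the per-destination weights of~\cite{hv}, computed from virtual counters that carry no data. Node $i$ keeps a counter $Z_i^d$ for each $d\ne r$. All counters start at zero, and $Z_d^d$ is always zero.

\medskip\noindent\textbf{Broadcast Policies $\pi^*$ and $\pi^H$.} In slot $t$:

\textbf{Step 1:} Give link $(i,j)$ the weight $W_{ij}(t)=\sum_{d\ne r}\big(Z_i^d(t)-Z_j^d(t)\big)^+$.

\textbf{Step 2:} Choose $\mu(t)\in\mathcal S(\omega(t))$ to maximize $\sum_{i,j}\mu_{ij}W_{ij}(t)$.

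\textbf{Step 3:} Forward packets by the tag-balancing rule.

\textbf{Step 4:} Put $\mu_{ij}^d=\mu_{ij}(t)$ if $Z_i^d(t)\ge Z_j^d(t)+c$, and $\mu_{ij}^d=0$ otherwise. For $i\ne d$, set
\begin{equation}\label{eq:Z}
Z_i^d(t+1)=\Big(Z_i^d(t)-\sum_j\mu_{ij}^d\Big)^++\sum_k\mu_{ki}^d+a(t)\mathbf 1[i=r].
\end{equation}
Policy $\pi^*$ uses $a(t)=A(t)$. Policy $\pi^H$ uses $a(t)=c$ if $\sum_dZ_r^d(t)\le H$, and $a(t)=0$ otherwise.
\medskip

\begin{theorem}\label{th:wireless}
Consider the wireless model on any directed graph.
\begin{enumerate}
\item[(1)] Policy $\pi^*$ supports every rate $\lambda\le\lambda^*$. Thus it achieves the broadcast capacity.
\item[(2)] Suppose that $A(t)\le c$ and $\lambda\le\lambda^*-g$ for some $g>0$. With $H=12n^2c^2/g$, policy $\pi^H$ supports rate $\lambda$, and
\[
\sup_t\E Y(t)=O\Big(\Big(\frac{n^6c^2}{g}+\frac{n^5c^3}{g^2}\Big)\log\frac{nc}{g}\Big).
\]
\end{enumerate}
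In both cases, if $\lambda>0$, every packet reaches every node with probability $1$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:wireless}.\end{IEEEproof}

The constant in part (2) is absolute. It does not depend on the topology, the interference constraint or the channel statistics.

\section{Conclusion}
Local deficits can drive optimal broadcast on graphs with cycles, once each missing packet is charged to a single holder and the charges are balanced. The resulting rule needs no spanning trees, coding or global state. It keeps up with a linearly growing stream whenever the cut-set bound allows, and it has polynomial backlog when the cuts have spare capacity. We do not claim that the exponents are optimal. It remains open whether the tagged deficits can also supply the link weights, which would remove the virtual counters and the threshold $H$.

\appendices

\section{Proofs of Lemmas~\ref{lem:cut} and~\ref{lem:fixed}}\label{ap:cut}
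\emph{Lemma~\ref{lem:cut}(1).} For $j\in C\subseteq V\setminus\{r\}$, the number $R_j(t)$ is at most the total service entering $C$ before time $t$. By the strong law of large numbers, almost surely every limit point of $t^{-1}\sum_{\tau<t}\mu(\tau)$ lies in $\Gamma$. If rate $\lambda$ is supported, such a limit point gives at least $\lambda$ to every cut.

\emph{Lemma~\ref{lem:cut}(2).} Fix $s<t$ and a sequence $C(\cdot)$ attaining $\Phi(s+1,t)$. Among the $A(s,t)$ packets that arrive in slots $s,\dots,t-1$, count those held somewhere in $C(\tau)$ at time $\tau$. The count is zero at time $s+1$. In slot $\tau$ it rises by at most the corresponding term of \eqref{eq:phi}. A node of $C(t)$ therefore lacks at least $A(s,t)-\Phi(s+1,t)$ packets.

\emph{Lemma~\ref{lem:fixed}.} Take the same minimizing sequence. Split the times $s+1,\dots,t$ into maximal intervals $[u,v]$ on which $C(\cdot)$ is constant. There are at most $n-1$ of them. For each one, apply \eqref{eq:burst} to the times $u-1<v$ and the set $C(u)$. The left sides add up to $A(s,t)+\epsilon(t-s)$. The service terms on the right sides are distinct terms of $\Phi(s+1,t)$. \hfill\IEEEQED

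\section{Proof of Lemma~\ref{lem:gap}}\label{ap:gap}
View the slot as a sequence of single-packet moves in the table of $j$. A move can remove a packet from $K_j(U')$ only if it belongs to Step 2 and changes a tag $k\in U'\setminus\{j\}$ to a tag $l\notin U'$. Before such a move, $Q_{kj}\ge Q_{lj}+2$. The new value of $f_j(U')$ is therefore at least the old value of $f_j\big((U'\setminus\{k\})\cup\{l\}\big)$. Hence $f_j(U')\ge x$ for all $U'\ni j$ throughout the slot.

Put $q=n-|U|$, and consider any moment at which $f_j(U)\le x+2\Delta$. For $k\in U\setminus\{j\}$ and for $l\notin U$, respectively,
\[
x\le f_j(U\setminus\{k\})=f_j(U)-Q_{kj}+\beta_{q+1},\qquad
x\le f_j(U\cup\{l\})=f_j(U)+Q_{lj}-\beta_q .
\]
Thus $Q_{kj}\le\beta_{q+1}+2\Delta$ and $Q_{lj}\ge\beta_q-2\Delta$. Since $\beta_q-\beta_{q+1}=5\Delta$ and $\Delta\ge2$,
\begin{equation}\label{eq:gap}
Q_{lj}\ge Q_{kj}+2,\qquad Q_{lj}\ge4\Delta/\epsilon .
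\end{equation}

Now go backward through the slot. Suppose that $f_j(U)\le x+2\Delta$ just after a move. Had the move changed a tag $k\in U$ to a tag $l\notin U$, we would have $Q_{kj}\ge Q_{lj}$ after it, contrary to \eqref{eq:gap}. So the move removed nothing from $K_j(U)$, and $f_j(U)\le x+2\Delta$ also held just before it. By induction, (1) holds and \eqref{eq:gap} is valid throughout the slot. This gives (2).

For (3), let $k=\ell_i(p)\in U$ at time $t$. When $j$ finishes Step 2 for link $(i,j)$, packet $p$ has some tag $l$ at $j$. Suppose that $l\notin U$. Then $j$ lacks $p$, so $k\ne j$. By \eqref{eq:gap}, Step 2 could still change the tag to $k$, a contradiction. Hence $p\in K_j(U)$ at that moment, and it stays there by (1). \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:main}}\label{ap:main}
The proof has three steps. We first define an event on which random pulls rarely collide. We then trace a first violation of an invariant backward in time. Finally, we show that the violation requires too many collisions.

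\emph{Step 1: The good event.}
A \emph{trace} consists of times $t_0\le S<T\le t_1$ and sets
\[
V\supseteq U\supseteq C(S)\supseteq\dots\supseteq C(T)\ne\emptyset .
\]
It is determined by $S$ and by the status of each node: outside $U$, in $U\setminus C(S)$, or last in $C(\cdot)$ at a given time. So there are at most $(h+3)^{n+1}$ traces.

Fix a trace and put $K(t)=\bigcup_{j\in C(t)}K_j(U,t)$. Within a slot, the nodes use only each other's tables from the start of the slot. We may therefore reveal their attempts one at a time in a fixed order. An attempt on link $(i,j)$ in slot $t$ is \emph{counted} if $S\le t<T$, $i\notin U$ and $j\in C(t+1)$. For such an attempt, let $J$ consist of $K(t)$ and the packets pulled by earlier counted attempts in the same slot. Call the attempt \emph{unlucky} if it pulls a packet of $J$ although at most a fraction $\epsilon/2$ of its candidates lie in $J$. Let $N$ and $N'$ be the numbers of counted and unlucky attempts.

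The set $J$ and the candidates are determined before the random choice. Each counted attempt is thus unlucky with conditional probability at most $\epsilon/2$. Since $1+(e-1)\epsilon/2\le e^{\epsilon}$, the running value of $\exp(N'-\epsilon N)$ is a nonnegative supermartingale that starts at $1$. It follows that $\Prob(N'>\epsilon N+z)\le e^{-z}$. With the probability stated in the lemma,
\begin{equation}\label{eq:good}
N'\le\epsilon N+z\quad\text{for every trace.}
\end{equation}
This event does not involve $D_0$ or $m$. We assume it from now on, and the rest of the proof is deterministic.

\emph{Step 2: Tracing a violation.}
Put $\Delta=D_0+z$ and $x(t)=R_r(t)-m(t)-\Delta$. Hypothesis \eqref{eq:hyp} becomes
\begin{equation}\label{eq:x}
x(t)-x(s)\le(1-\epsilon)\Phi(s+1,t)+D_0 .
\end{equation}
In particular, $x(t+1)\le x(t)+D_0$. We claim that
\begin{equation}\label{eq:inv}
f_j(U,t)\ge x(t)\quad\text{for all } j\in U\subseteq V,\ t_0\le t\le t_1 .
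\end{equation}
Taking $U=\{j\}$ then gives $R_r(t)-R_j(t)\le m(t)+\Delta+b(n-1)$, which proves the lemma.

The stronger bound $f_j(U,t)\ge x(t)+\Delta$ holds in two cases. It holds for $t=t_0$ because $m(t_0)\ge Y(t_0)$, and it holds for $j=r$ because $m\ge0$. Suppose that \eqref{eq:inv} first fails at time $T$, for a node $v$ and a set $U$. Then $T>t_0$. Define $C(T)=\{v\}$ and, for $t=T-1,\dots,t_0$,
\[
C(t)=C(t+1)\cup\{i\in U:\mu_{ij}(t)>0\text{ for some }j\in C(t+1)\}.
\]
With $K(t)$ as in Step 1, let $F(t)=|K(t)|+b(n-|U|)$. Then $F(t)\ge f_j(U,t)$ for $j\in C(t)$, and $F(T)=f_v(U,T)<x(T)$.

Let $S$ be the last time before $T$ at which $F(S)\ge x(S)+\Delta$. It exists because $t_0$ qualifies. For $S<t\le T$ we have $F(t)<x(t)+\Delta$, and hence $r\notin C(t)$. We have obtained a trace. By construction, an activated link into $C(t+1)$ has its tail outside $C(t)$ exactly when the tail is outside $U$. The sequence $C(S+1),\dots,C(T)$ is admissible in \eqref{eq:phi}, so
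\begin{equation}\label{eq:N}
N\ge\Phi(S+1,T).
\end{equation}

\emph{Step 3: Counting new packets.}
Fix $S\le t<T$. By the choice of $S$, by \eqref{eq:x}, and since $z\ge2$,
\begin{equation}\label{eq:near}
F(t+1)<x(t+1)+\Delta\le x(t)+2\Delta-2 .
\end{equation}
Invariant \eqref{eq:inv} holds at time $t$. Lemma~\ref{lem:gap} therefore applies to every $j\in C(t+1)$, with $x=x(t)$. Its parts (1) and (3) give $K(t)\subseteq K(t+1)$. A packet pulled by a counted attempt at $j$ receives the tag $j\in U$, so it also lies in $K(t+1)$. Thus $J\subseteq K(t+1)$ at every counted attempt of the slot.

Consider a counted attempt on $(i,j)$. It has at least $4\Delta/\epsilon$ candidates, by Lemma~\ref{lem:gap}(2). A candidate tagged $i\notin U$ is not in $K_j(U,t)$, by Lemma~\ref{lem:gap}(1). At most one candidate has a different tag. By \eqref{eq:inv} and \eqref{eq:near}, the number of candidates in $J$ is at most
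\[
|K(t+1)|-|K_j(U,t)|+1=F(t+1)-f_j(U,t)+1\le2\Delta .
\]
This is at most a fraction $\epsilon/2$ of the candidates. So every counted attempt either is unlucky or pulls a packet outside $J$. Summing over the slots gives $F(T)\ge F(S)+N-N'$, and therefore
\[
x(T)>F(T)\ge x(S)+\Delta+N-N'.
\]
By \eqref{eq:x} and \eqref{eq:N}, $x(T)-x(S)\le(1-\epsilon)N+D_0$. Hence $N'>\epsilon N+z$, which contradicts \eqref{eq:good}. This proves \eqref{eq:inv}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:rate}}\label{ap:rate}
Apply Lemma~\ref{lem:main} on $[0,t]$ with $m(s)=\epsilon R_r(s)$ and $D_0=\max_{s\le t}D(s)$. For $s<s'\le t$, condition \eqref{eq:hyp} reads $(1-\epsilon)\big(A(s,s')-\Phi(s+1,s')\big)\le D_0$, which holds by the definition of $D$. This proves \eqref{eq:regret}.

Take $z=(n+3)\ln(t+3)$. By the Borel--Cantelli lemma, almost surely, for each $\epsilon\in\{1,\frac12,\frac13,\dots\}$ inequality \eqref{eq:regret} holds for all large $t$. Under the assumptions of (1), it gives $\limsup Y(t)/t\le\epsilon\limsup R_r(t)/t$. Letting $\epsilon\to0$ proves (1).

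For (2), fix a packet $p$ and a nonempty set $C\subseteq V\setminus\{r\}$. Consider the slots that begin with all older packets delivered everywhere and with $p$ missing exactly at $C$. Until $p$ enters $C$, each attempt in such a slot $t$ on a link entering $C$ has $p$ as a candidate. It pulls $p$ with conditional probability at least $1/R_r(t)$. At most one of these attempts succeeds. By the conditional Borel--Cantelli lemma, their conditional probabilities have a finite sum almost surely.

Suppose that $p$ is the oldest packet that is not delivered everywhere, and that $C$ is the set of nodes it never reaches. Then all sufficiently late slots are of the above kind. For $j\in C$, at least $R_j(t)$ attempts on links entering $C$ occur before time $t$. Under the assumption of (2), the $k$th such attempt therefore occurs at a time $t$ with $R_r(t)=O(k)$, and the sum diverges. There are countably many pairs $(p,C)$, so (2) follows. \hfill\IEEEQED

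\section{Proof of Theorem~\ref{th:backlog}}\label{ap:backlog}
Fix a time $t$ and a number $x\ge1$. For $i\ge0$, put
\[
x_i=2^ix,\qquad y_i=4\kappa\bar Dx_i,\qquad h_i=\lceil y_{i+1}/\epsilon\rceil,\qquad
u_0=t,\qquad u_{i+1}=(u_i-h_i)^+ .
\]
Eventually $u_i=0$, and $Y(0)=0$. So if $Y(t)>y_0$, then for some $i$ with $u_i>0$ the event
\[
\mathcal E_i=\{Y(u_{i+1})\le y_{i+1},\ Y(u_i)>y_i\}
\]
occurs. Apply Lemma~\ref{lem:main} on $[u_{i+1},u_i]$ with
\[
z=(n+1)x_i,\qquad D_0=\bar D(1+x_i),\qquad m(s)=\big(Y(u_{i+1})-\epsilon(s-u_{i+1})\big)^+ .
\]
Here $\kappa(D_0+z)\le y_i$. On $\mathcal E_i$ we have $m(u_i)=0$, because either $u_{i+1}=0$ or the interval has length $h_i$. Thus $\mathcal E_i$ requires the failure of \eqref{eq:hyp} or of the event in Lemma~\ref{lem:main}.

The function $m$ falls by at most $\epsilon$ per slot. By \eqref{eq:tail} and a union bound, \eqref{eq:hyp} fails with probability at most $h_i^2e^{-x_i}$. The event in Lemma~\ref{lem:main} fails with probability at most
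\[
\min\big\{1,\ \big((h_i+3)e^{-x_i}\big)^{n+1}\big\}\le(h_i+3)e^{-x_i}.
\]
Since $\kappa\ge8/\epsilon$, we have $3\le h_i\le2\kappa^2\bar Dx_i$. Consequently,
\[
\Prob\big(Y(t)>4\kappa\bar Dx\big)\le8\kappa^4\bar D^2\sum_{i\ge0}x_i^2e^{-x_i}=O\big(\kappa^4\bar D^2e^{-x/2}\big).
\]
Integrating the minimum of this bound and $1$ gives the bound on $\E Y(t)$. Taking $x=4\ln t$ and using the Borel--Cantelli lemma gives $Y(t)=O(\log t)$ almost surely. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:wireless}}\label{ap:wireless}
We first show that the virtual counters control the moving cuts. We then bound their drift by the usual quadratic argument~\cite{te,hv,neely}, and apply Theorems~\ref{th:rate} and~\ref{th:backlog}. Write $a(s,t)=\sum_{\tau=s}^{t-1}a(\tau)$.

\emph{Counters and cuts.}
Fix $s<t$, a sequence $C(\cdot)$ attaining $\Phi(s+1,t)$, and a node $d\in C(t)$. Let $X(\tau)=\sum_{i\notin C(\tau)}Z_i^d(\tau)$. This sum always includes $r$ and never includes $d$. In particular, $X(s+1)\ge a(s)$. In \eqref{eq:Z}, anything sent from outside $C(\tau)$ to a node outside $C(\tau+1)$ is counted again in $X(\tau+1)$. Hence
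\[
X(\tau+1)\ge X(\tau)+a(\tau)-\sum_{i\notin C(\tau),\ j\in C(\tau+1)}\mu_{ij}(\tau).
\]
Summing over $\tau=s+1,\dots,t-1$ gives
\begin{equation}\label{eq:virt}
a(s,t)-\Phi(s+1,t)\le\max_d\sum_iZ_i^d(t).
\end{equation}

\emph{The drift.}
Let
\[
L(t)=\tfrac12\sum_{i,d}Z_i^d(t)^2,\qquad G(t)=\sum_dZ_r^d(t),\qquad M(t)=\sum_{i,j}\mu_{ij}(t)W_{ij}(t).
\]
For nonnegative $Z,u,v$ we have $((Z-u)^++v)^2\le Z^2+u^2+v^2+2Z(v-u)$. Because $\sum_{i,j}\mu_{ij}(t)\le nc$, the definition of $\mu^d_{ij}$ gives $\sum_{i,j,d}\mu^d_{ij}(Z_i^d-Z_j^d)\ge M(t)-n^2c^2$. Applying both facts to \eqref{eq:Z} yields
\begin{equation}\label{eq:drift}
L(t+1)-L(t)\le2n^2c^2+\tfrac n2a(t)^2+a(t)G(t)-M(t).
\end{equation}

Let $\gamma\in\Gamma$ attain $\lambda^*$. For $0\le y<Z_r^d$, the set $\{i:Z_i^d\le y\}$ contains $d$ and not $r$. The links entering it have total $\gamma$-value at least $\lambda^*$. Integrating over $y$ gives $\sum_{i,j}\gamma_{ij}(Z_i^d-Z_j^d)^+\ge\lambda^*Z_r^d$. The policy maximizes the weight in every channel state. Writing $\mathcal F_t$ for the history before slot $t$, we obtain
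\begin{equation}\label{eq:mw}
\E[M(t)\mid\mathcal F_t]\ge\sum_{i,j}\gamma_{ij}W_{ij}(t)\ge\lambda^*G(t).
\end{equation}

\emph{Part (1).}
Here $a(t)=A(t)$ and $\lambda\le\lambda^*$. By \eqref{eq:drift} and \eqref{eq:mw}, $\E L(t)=O(t)$. Markov's inequality and the Borel--Cantelli lemma give $Z_i^d(k^2)/k^2\to0$ almost surely. A counter falls by at most $c$ per slot, so $Z_i^d(t)\le Z_i^d((k+1)^2)+c(2k+1)$ for $k^2\le t\le(k+1)^2$. Thus $Z_i^d(t)=o(t)$, and \eqref{eq:virt} gives $D(t)=o(t)$. Also, $R_r(t)/t\to\lambda$ almost surely. By Theorem~\ref{th:rate}(1), $R_j(t)/t\to\lambda$ for all $j$.

\emph{Part (2).}
Since $g\le c$, we have $H\ge c$. A counter at the source rises only when $G(t)\le H$, and then by at most $c$. A counter $Z_j^d$ with $j\ne r$ rises only if some $Z_i^d(t)\ge Z_j^d(t)+c$, and then $Z_j^d(t+1)\le Z_i^d(t)$. All counters therefore stay at most $H+c\le2H$. It follows that
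\[
0\le L(t)\le2n^2H^2,\qquad 0\le M(t)\le2n^2cH .
\]

As $0\le\lambda^*\le c$, the choice of $a(t)$ ensures that $a(t)(G(t)-H)\le\lambda^*(G(t)-H)$. The first two terms on the right of \eqref{eq:drift} total at most $3n^2c^2=gH/4$. Put $\xi(t)=(\lambda^*G(t)-M(t))/H$. Dividing \eqref{eq:drift} by $H$ and summing gives
\[
a(s,t)\ge\Big(\lambda^*-\frac g4\Big)(t-s)-2n^2H-\sum_{\tau=s}^{t-1}\xi(\tau).
\]
Let $\epsilon=g/(8c)$, so that $\epsilon\le\epsilon c=g/8$. By \eqref{eq:virt},
\[
(1-\epsilon)\Phi(s+1,t)\ge a(s,t)-\epsilon c(t-s)-2nH .
\]
With $\zeta(\tau)=A(\tau)-\lambda+\xi(\tau)$, the last two displays yield
\[
A(s,t)+\epsilon(t-s)-(1-\epsilon)\Phi(s+1,t)\le4n^2H+\sum_{\tau=s}^{t-1}\Big(\zeta(\tau)-\frac g2\Big).
\]

Given $\mathcal F_\tau$, the variable $\zeta(\tau)$ has nonpositive mean by \eqref{eq:mw}, and it lies in an interval of length at most $3n^2c$. For $\theta=1/(n^2H)$, Hoeffding's lemma gives
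\[
\E\big[e^{\theta(\zeta(\tau)-g/2)}\mid\mathcal F_\tau\big]\le\exp\Big(\tfrac98\theta^2n^4c^2-\tfrac12\theta g\Big)\le1 .
\]
The sum above therefore exceeds $n^2Hx$ with probability at most $e^{-x}$. So \eqref{eq:tail} holds with $\bar D=4n^2H=48n^4c^2/g$. Theorem~\ref{th:backlog}, with $\kappa=3n^2+32nc/g$, gives the stated bound. It also gives $Y(t)=O(\log t)$ almost surely, so rate $\lambda$ is supported.

In both parts, the delivery of every packet when $\lambda>0$ follows from Theorem~\ref{th:rate}(2). \hfill\IEEEQED

\end{document}
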